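# A Short Proof of Hardness for the Setwise Kemeny Aggregation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert, Portoleau and Spanjaard proved that the decision version of $k$-wise Kemeny aggregation is NP-complete for every constant $k\ge 3$, even with four voters or with an average range of candidates of at most 2. In this paper, we give a short proof, with both restrictions imposed at once. We keep their idea of appending dummy candidates to the votes, but analyze it by a counting argument that applies to all rankings, optimal or not. The unanimity property, the closed formula for the distance and the estimates on binomial coefficients are then no longer needed. We also give short proofs that recognizing an arc of the $k$-wise majority digraph is NP-complete for every constant $k\ge4$, and that the aggregation problem has a polynomial time 2-approximation.

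## 1. Introduction

In rank aggregation, several voters rank the same candidates, and one looks for a ranking that represents them all. The Kemeny rule [11] charges a ranking one unit for each voter and each pair of candidates on which the two disagree. The $k$-wise Kemeny rule of Gilbert, Portoleau and Spanjaard [9] extends this charge to all sets of at most $k$ candidates, where disagreeing on a set means having different top choices in it. The following variation on an example of Baldiga and Green [3] shows how the two objectives differ, and how they can be brought together.

**Example 1.** Three voters rank $a\succ b\succ c$, three rank $c\succ b\succ a$, and one ranks $b\succ a\succ c$. The rankings $b\succ a\succ c$ and $a\succ b\succ c$ have pairwise costs 9 and 10, but 3-wise costs $9+6$ and $10+4$. Now append the same list of $\lambda$ dummy candidates to all these rankings. The 3-wise costs become $9(1+\lambda)+6$ and $10(1+\lambda)+4$, so the pairwise verdict is restored when $\lambda\ge2$.

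Padding of this kind underlies the main complexity theorem of [9], their Theorem 1. Our aim is to prove that theorem simply. Two observations suffice:

- a set on which two rankings disagree contains a pair on which they disagree;
- a disagreement with a voter on a pair survives the addition of candidates that *this voter* ranks below the pair.

The second observation assumes nothing about the output ranking. We therefore never have to determine where an optimal ranking puts the dummies.

Section 2 gives the definitions and discusses earlier work. Section 3 proves the hardness theorem. Sections 4 and 5, which are independent of it, treat the majority digraph and the approximation algorithm.

## 2. Preliminaries

### 2.1. Notations and Definitions

We mostly use the notation of [9]. A profile $\mathcal P$ consists of one ranking (linear order) $r_v$ of a set $C$ of $m\ge1$ candidates for each of $n$ voters $v$. We write $\mathrm{rk}(c,r)$ for the position of $c$ in $r$, the best being 1, and $\mathrm{top}_r(S)$ for the best candidate of a nonempty set $S$. The family of subsets of $X$ with at most $t$ elements, including the empty set, is $\Delta^t(X)$. The *range* of a candidate $c$ is $\max_v \mathrm{rk}(c,r_v)-\min_v \mathrm{rk}(c,r_v)+1$. The *average range* is its mean over all candidates.

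**Definition 1.** For $k\ge2$, the $k$-wise Kendall tau distance $\delta^k_{\mathrm{KT}}(r,r')$ is the number of nonempty $S\in\Delta^k(C)$ with $\mathrm{top}_r(S)\ne\mathrm{top}_{r'}(S)$. We put $\delta^k_{\mathrm{KT}}(r,\mathcal P)=\sum_v\delta^k_{\mathrm{KT}}(r,r_v)$.

We call $(v,S)$ a *conflict* of $r$ if $\mathrm{top}_r(S)\neq\mathrm{top}_{r_v}(S)$, and a *pairwise conflict* if moreover $|S|=2$. Thus $\delta^k_{\mathrm{KT}}(r,\mathcal P)$ counts the conflicts of $r$ with $|S|\le k$. Minimizing this number is the $k$-wise Kemeny aggregation problem, $k$-KAP. Its decision version is as follows.

> **$k$-KAP-DEC**
>
> *Instance:* A profile $\mathcal P$ and an integer $\tau\ge0$.
>
> *Question:* Is $\delta^k_{\mathrm{KT}}(r,\mathcal P)\le\tau$ for some ranking $r$?

### 2.2. Related Work

For $k=2$, NP-completeness with four voters is due to Dwork et al. [8], with a correction by Biedl et al. [5]. Betzler et al. [4] proved hardness for average range 2. Peters [14] and Madarasi [13] recently settled the case of three voters. Top choices in larger sets were studied by Baldiga and Green [3] and by Lu and Boutilier [12].

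The closest work is [9], which contains the only earlier proof of Theorem 1 that we know of. Later papers on setwise distances [1, 15] refer to it for hardness. After padding a pairwise instance, that proof has three steps:

1. It locates the dummies in an optimal ranking. This uses the unanimity property of the rule, which is proved by an exchange argument with a case analysis (Proposition 5 and Lemma 1 there).
2. It writes the cost of each inversion as a sum of binomial coefficients (Equation 1 there).
3. It compares these coefficients through a product expansion and an auxiliary inequality (Lemma 2 there).

It also invokes two results of [4]. The padding below is theirs, with different parameters. Our contribution is the analysis, which uses none of these steps and no result of [4]. The sources of Sections 4 and 5 are given in those sections.

## 3. Computational Complexity of $k$-KAP

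Fix $k\ge3$, and let $(\mathcal P,\tau)$ be an instance of 2-KAP-DEC on $C$. Add dummy candidates to obtain a set $C^+$ of size $M$, where
$$M=km(m+\tau),\qquad\text{and let}\qquad N=|\Delta^{k-2}(C^+)|.$$
Fix an order of the dummies. For a ranking $r$ of $C$, let $r^+$ be $r$ followed by the dummies in that order. Let $\mathcal P^+$ consist of the rankings $r_v^+$.

**Lemma 1.** *$(\mathcal P,\tau)$ is a yes-instance of 2-KAP-DEC if and only if $(\mathcal P^+,\tau N)$ is a yes-instance of $k$-KAP-DEC.*

*Proof.* Suppose that a ranking $r$ of $C$ has at most $\tau$ pairwise conflicts. Then so does $r^+$ with respect to $\mathcal P^+$. In a conflict $(v,S)$ of $r^+$ with $|S|\le k$, let $Q$ consist of the two top choices. Then $(v,Q)$ is a pairwise conflict and $S\setminus Q\in\Delta^{k-2}(C^+)$. These two objects determine $(v,S)$, so $\delta^k_{\mathrm{KT}}(r^+,\mathcal P^+)\le\tau N$.

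Suppose instead that $(\mathcal P,\tau)$ is a no-instance, and let $r$ be any ranking of $C^+$. Restricting $r$ to $C$ shows that it has at least $\tau+1$ pairwise conflicts $(v,Q)$ with $Q\subseteq C$. If $T\in\Delta^{k-2}(C^+)$ is disjoint from $C$, then $(v,Q\cup T)$ is a conflict as well. Indeed, the top choice of $v$ is unchanged, and $r$ ranks it below the other member of $Q$. Different triples $(v,Q,T)$ give different conflicts. By symmetry, each candidate lies in fewer than $kN/M$ members of $\Delta^{k-2}(C^+)$, so fewer than $kmN/M\le N/(\tau+1)$ members meet $C$. Hence
$$\delta^k_{\mathrm{KT}}(r,\mathcal P^+)>(\tau+1)\Bigl(N-\frac{N}{\tau+1}\Bigr)=\tau N.\qquad\square$$

The second lemma is the classical pairwise result, which [9] quotes. We include the known proof [8, 5, 2] so that the argument is complete from Karp's problems onward.

**Lemma 2** (Dwork et al.). *2-KAP-DEC is NP-hard with four voters.*

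*Proof.* Feedback Arc Set asks whether a loopless digraph $G=(U,A)$ can be made acyclic by deleting at most $b$ arcs. It is NP-complete [10]. Subdivide each arc $a=(u,u')$ into $u\to a\to u'$. This gives a digraph $H$ on $C=U\cup A$ and does not change the number of deletions needed. So the answer is yes exactly when some ranking $r$ of $C$ has $\beta(r)\le b$, where $\beta(r)$ counts the arcs of $H$ pointing backward in $r$.

Voter 1 ranks $C$ in consecutive blocks, each consisting of a vertex followed by the arcs leaving it. Voter 2 reverses the order of these blocks and the order of the arcs within each block, but keeps each vertex first in its block. These two voters agree exactly on the comparisons $u\succ a$ where $a$ leaves $u$.

Voters 3 and 4 are built in the same way, from blocks consisting of the arcs entering a vertex followed by that vertex, which stays last in its block. They agree exactly on the comparisons $a\succ u'$ where $a$ enters $u'$.

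Thus each of the $2|A|$ arcs of $H$ is supported by three voters against one, and every other pair is tied. Consequently
$$\delta^2_{\mathrm{KT}}(r,\mathcal P)=2\tbinom m2-2|A|+2\beta(r),$$
and we take $\tau=2\binom m2-2|A|+2b$. $\square$

**Theorem 1.** *For every constant $k\ge3$, $k$-KAP-DEC is NP-complete, even for profiles that have four voters and average range at most 2.*

*Proof.* The cost of a ranking can be computed by listing the $O(m^k)$ relevant sets, so the problem is in NP.

Take an instance of 2-KAP-DEC with four voters. We may assume $\tau\le4m^2$, since no ranking costs more. Then $(\mathcal P^+,\tau N)$ is computable in polynomial time, and Lemmas 1 and 2 give NP-hardness. The profile $\mathcal P^+$ still has four voters. Each dummy has range 1 and each of the $m$ other candidates has range at most $m$. The average range is therefore at most $1+m^2/M\le 1+1/k<2$. $\square$

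The reduction preserves any number of voters. Peters' preprint [14] shows that 2-KAP-DEC is NP-complete for every fixed $n\ge3$. With that result in place of Lemma 2, Theorem 1 extends to every fixed $n\ge3$.

## 4. The $k$-Wise Majority Digraph

We turn to the second hardness result of [9], their Theorem 4.

**Definition 2.** Let $c\ne c'$ and $\{c,c'\}\subseteq S\subseteq C$. Consider all pairs $(v,S')$ with $\{c,c'\}\subseteq S'\subseteq S$ and $|S'|\le k$. Let $w^k_{\mathcal P}(S,c,c')$ be the number of these pairs with $\mathrm{top}_{r_v}(S')=c$, minus the number with $\mathrm{top}_{r_v}(S')=c'$. The $k$-wise majority digraph has the arc $(c,c')$ when $w^k_{\mathcal P}(S,c,c')>0$ for some such $S$.

The proof in [9] reduces from Set Cover and brings $S$ into a normal form by three rules. We observe instead that single voters realize signed monomials of degree at most two. It then suffices to use the standard quadratic formulation of Independent Set (see [6]).

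**Theorem 2.** *For every constant $k\ge4$, deciding whether a given pair $(c,c')$ is an arc of the $k$-wise majority digraph of a given profile is NP-complete.*

*Proof.* The set $S$ is a certificate that can be checked by enumeration. For hardness, we reduce from the NP-complete problem of deciding whether a graph $(U,E)$ has an independent set of size $b$, where $1\le b\le|U|$ (Clique [10] in the complement).

Let $C=U\cup\{c,c'\}$. For $S=X\cup\{c,c'\}$ with $X\subseteq U$, put $y_u=2$ if $u\in X$, and $y_u=1$ otherwise.

Let $B\subseteq U$ with $|B|\le2$, and consider a voter whose ranking ends with $c$, then $B$, then $c'$. Among the subsets of $S$ containing $c$ and $c'$, this voter never chooses $c'$, and chooses $c$ exactly in the sets $\{c,c'\}\cup T$ with $T\subseteq B\cap X$. These have size at most $4\le k$. The voter thus contributes $2^{|B\cap X|}=\prod_{u\in B}y_u$ to $w^k_{\mathcal P}(S,c,c')$. Exchanging $c$ and $c'$ in the vote changes the sign.

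Expand the polynomial
$$\sum_{u\in U}(y_u-1)-\sum_{\{u,u'\}\in E}(y_u-1)(y_{u'}-1)-(b-1)$$
into $2|U|+4|E|+b-1$ monomials with coefficients $\pm1$, and create one voter for each. Then
$$w^k_{\mathcal P}(S,c,c')=|X|-e(X)-b+1,$$
where $e(X)$ counts the edges inside $X$. This is positive if $X$ is independent of size $b$. Conversely, if it is positive, deleting one endpoint of each edge inside $X$ leaves an independent set of size at least $|X|-e(X)\ge b$. $\square$

## 5. A Polynomial Time 2-Approximation Algorithm

Finally, we shorten the proof of Theorem 5 of [9]. It rests on a setwise form of the Diaconis–Graham inequality [7]. The ideas in this section are known. The lower bound in Lemma 3 condenses the charging argument of [9]. The upper bound, proved there by following a sorting procedure, comes here from counting the sets won by each candidate, as in Equation (2) of Aveni, Crippa and Principi [1], who also prove weighted versions of the inequality.

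Let $2\le k\le m$; larger values of $k$ give the same distance as $k=m$. The candidate in position $i$ of a ranking is the top choice of exactly
$$f(i)=\sum_{t=0}^{k-1}\binom{m-i}{t}$$
sets of $\Delta^k(C)$.

**Definition 3.** The $k$-wise Spearman distance is
$$\delta^k_{\mathrm S}(r,r')=\sum_{c\in C}\bigl|f(\mathrm{rk}(c,r))-f(\mathrm{rk}(c,r'))\bigr|.$$

By Pascal's rule, this agrees with the definition in [9].

**Lemma 3.** *All rankings $r,r'$ satisfy $\delta^k_{\mathrm{KT}}(r,r')\le\delta^k_{\mathrm S}(r,r')\le2\delta^k_{\mathrm{KT}}(r,r')$.*

*Proof.* In passing from $r$ to $r'$, each set whose top choice changes is lost by one candidate and gained by another. This gives the upper bound.

For the lower bound, let $S\in\Delta^k(C)$ have top choices $c$ in $r$ and $c'\ne c$ in $r'$. If $\mathrm{rk}(c,r)\le\mathrm{rk}(c',r')$, charge $S$ to $c$, which is then strictly better placed in $r$ than in $r'$. Otherwise charge it to $c'$, which is strictly better placed in $r'$ than in $r$. No candidate receives charges of both kinds.

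Suppose that $i=\mathrm{rk}(c,r)<j=\mathrm{rk}(c,r')$ and that $S$ is charged to $c$. The set $S\setminus\{c\}$ has at most $k-1$ elements, and its best position in $r'$ lies in $[i,j-1]$. So it is contained in the set of $m-i$ candidates other than $c$ whose position in $r'$ is at least $i$, but not in the subset of $m-j$ candidates whose position exceeds $j$. There are $f(i)-f(j)$ such sets. Charges of the other kind are bounded symmetrically, and summing over the candidates gives the lower bound. $\square$

**Theorem 3.** *$k$-KAP has a 2-approximation algorithm using $O(nm^2+m^3)$ arithmetic operations, and hence $O(nm^3)$.*

*Proof.* As in [8, 9], we solve an assignment problem. Tabulate $f$ with Pascal's rule, and give the assignment of candidate $c$ to position $i$ the cost $\sum_v|f(i)-f(\mathrm{rk}(c,r_v))|$. This takes $O(nm^2)$ operations. In $O(m^3)$ more, the Hungarian algorithm finds a ranking $r$ minimizing $\sum_v\delta^k_{\mathrm S}(r,r_v)$. If $r^*$ is optimal for $k$-KAP, Lemma 3 gives
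$$\delta^k_{\mathrm{KT}}(r,\mathcal P)\le\sum_v\delta^k_{\mathrm S}(r,r_v)\le\sum_v\delta^k_{\mathrm S}(r^*,r_v)\le2\,\delta^k_{\mathrm{KT}}(r^*,\mathcal P).\qquad\square$$

## 6. Conclusion

For constant $k$, hardness passes from pairwise to $k$-wise Kemeny aggregation through two injections and a union bound, without any information about optimal rankings. The argument needs the number of candidates to be much larger than $k$, so it does not address the case $k=m$ raised in [9].
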